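# Exponential Bounds for Realizing Principal Semilattices of Submodular Systems

Claude

*Autonomous unpublished manuscript*

Iwata proved that the principal semilattice of a submodular system is the union of its principal partitions with respect to the minimal nonnegative superbases. These superbases have a common coordinate sum, the *deficiency*. We show that every closure system on $n$ elements is the principal semilattice of an integer-valued system of deficiency $O(n\,1.5^n)$, and that some require deficiency $\Omega(3^{n/3})$, where $3^{1/3}=1.442\ldots$. For closure systems of height at most $h$, with $3\le h\le n/3$, the worst case is $\Theta(n2^h)$. Up to polynomial factors, the two exponential bounds also hold for the size of independent matching problems, whereas ordinary transportation networks can require $2^{n-O(\log n)}$ vertices.

## 1. Introduction

The Dulmage–Mendelsohn decomposition [5] and its generalization, the principal partition, are described by distributive lattices of sets. The principal structure of Fujishige [7] comes from a less regular object, the *principal semilattice*, which is closed under intersection but need not be closed under union. Its meaning was studied for bipartite graphs by McCormick [13], for layered mixed matrices by Murota [15], and for independent matchings by Iwata and Murota [12].

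Iwata [11] unified these results. He proved that the principal semilattice is the union of the principal partitions with respect to the minimal nonnegative superbases. For Hitchcock-type independent flows, these superbases are the minimal additions to the supply that make the network feasible. They all have the same total, which we call the *deficiency*.

Iwata's description is compact when the deficiency is small. For an integer-valued system of deficiency $d\le n/2$ on $n$ elements, $\binom nd$ principal partitions suffice (Proposition 2.2). Moreover, any single principal partition, and any principal structure, can be reproduced by a system of deficiency zero. One might hope that the whole semilattice can also be reproduced by a system of small deficiency, or by a small independent matching problem.

This paper shows how far such a reduction can go. Let $\Delta(n)$ be the least number such that every principal semilattice on $n$ elements is that of an integer-valued system of deficiency at most $\Delta(n)$. Our first theorem states that, for $n\ge4$,

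$$\tfrac9{10}\,3^{n/3}-1\ \le\ \Delta(n)\ \le\ (3n+2)\left(\tfrac32\right)^n .$$

It also determines the worst case up to a constant factor for semilattices of height at most $h$, where $3\le h\le n/3$. Our second theorem transfers the exponential bounds to independent matchings. It further shows that for ordinary transportation networks the base of the exponential is exactly 2. The exact base for $\Delta(n)$ remains open.

The closest earlier result is Dilworth's theorem that every finite lattice embeds in a geometric lattice [4, Chapter 14]. In polymatroid form, it says that every closure system is the family of flats of an integer polymatroid; see Gustafson [9]. The standard construction [9, Lemma 2.5] gives rank $2^h-1$ for a lattice of height $h$, and $h$ can equal $n$. The mere existence of a realization, and our upper bound in terms of $h$, are direct adaptations of that construction. To our knowledge, the lower bounds and the reduction of the base from 2 to $3/2$ are new. The exponential bounds apply to Dilworth's theorem itself (Corollary 3.7).

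Two ingredients have precedents elsewhere. The lower bound uses the partition into triples familiar from Moon and Moser [14]. The upper bound averages over subsets, and the computation that produces $3/2$ parallels those of Frankl and Füredi [6] for cancellative families and of Applebaum and Nir [1] for secret sharing.

Section 2 collects the preliminaries. Section 3 proves the bounds for submodular systems, and Section 4 treats Hitchcock-type independent flows.

## 2. Preliminaries on Principal Semilattices

We follow the notation of [11] and refer to [8] for standard facts on submodular functions. Throughout, $E$ is a set of $n\ge1$ elements.

### 2.1. Principal Semilattice and Deficiency

A *submodular system* $(\mathcal D,f)$ consists of a sublattice $\mathcal D\subseteq 2^E$ containing $\emptyset$ and $E$, and a submodular function $f:\mathcal D\to\mathbb R$ with $f(\emptyset)=0$. For $X\in\mathcal D$, let $D(f;X)$ be the smallest minimizer of $f$ among the members of $\mathcal D$ containing $X$. The map $D(f;\cdot)$ is a closure function [11, §2.4]. Its closed sets form the *principal semilattice*

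$$\mathcal K(f)=\{X\in\mathcal D\mid f(X)\le f(Y)\text{ whenever }X\subseteq Y\in\mathcal D\}.$$

The *deficiency* is $d(f)=f(E)-\min f$. The function

$$\widehat f(X)=\min\{f(Z)\mid X\subseteq Z\in\mathcal D\}-\min f\qquad(X\subseteq E)$$

is the rank function of a polymatroid of rank $d(f)$. Its base polyhedron $\widehat{\mathcal B}$ is the set of minimal nonnegative superbases of $(\mathcal D,f)$ [11, §3]. The principal partition with respect to $x\in\widehat{\mathcal B}$ is given by the distributive lattice

$$\mathcal D(x)=\{X\in\mathcal D\mid f(X)=f(E)-x(E-X)\}.$$

**Theorem 2.1** (Iwata [11, Theorem 3.3]). *Every submodular system satisfies $\mathcal K(f)=\bigcup_{x\in\widehat{\mathcal B}}\mathcal D(x)$.*

The deficiency controls how many terms this union needs.

**Proposition 2.2.** *Let $f$ be integer-valued, and put $k=\min\{d(f),\lfloor n/2\rfloor\}$. Then $\binom nk$ superbases suffice in Theorem 2.1. This is best possible for every $n$ and every value of $d(f)$.*

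**Proof.** A set $X\in\mathcal K(f)$ lies in $\mathcal D(x)$ iff it is tight, that is, $x(X)=\widehat f(X)$. For any chain of sets, the greedy algorithm gives a base for which the whole chain is tight.

Partition $2^E$ into $\binom n{\lfloor n/2\rfloor}$ symmetric chains [3], and take one base for each. If $k=d(f)$, we keep only the $\binom nk$ chains that contain a set of size at most $k$. These suffice, because every $X$ has a subset $X_0$ with $|X_0|\le k$ and $\widehat f(X_0)=\widehat f(X)$, and $X$ is tight whenever $X_0$ is.

For $f(X)=\min\{|X|,k\}$, every $k$-set belongs to $\mathcal K(f)$ and is tight only for its own characteristic vector. Adding a nonnegative integral modular function translates the bases and gives examples of every larger deficiency. ∎

### 2.2. Closure Systems and Realizations

A *closure system* is a family $\mathcal K\subseteq2^E$ that contains $E$ and is closed under intersection. Its members are called *closed*, and $\overline X$ denotes the smallest closed set containing $X$. Its *height* is the largest $h$ for which there is a chain $X_0\subsetneq\cdots\subsetneq X_h$ of closed sets. By the greedy argument above, the height of $\mathcal K(f)$ is the largest height of a single lattice $\mathcal D(x)$.

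We say that $f$ *realizes* $\mathcal K$ if $\mathcal K(f)=\mathcal K$. Let $d(\mathcal K)$ be the least deficiency of an integer-valued submodular system realizing $\mathcal K$. Section 3 shows that one always exists. Thus $\Delta(n)$ is the maximum of $d(\mathcal K)$ over all closure systems on $E$. We write $\Delta(n,h)$ for the maximum over those of height at most $h$.

**Lemma 2.3.** *Suppose $(\mathcal D,f)$ realizes $\mathcal K$. Then $f(X)\le f(E)$ for $X\in\mathcal K$, and $f(X)>f(\overline X)$ for $X\in\mathcal D-\mathcal K$.*

**Proof.** The first statement follows from the definition of $\mathcal K(f)$. For the second, $\overline X=D(f;X)$ minimizes $f$ over the supersets of $X$, and $X$ does not. ∎

A function $c:\mathcal K\to\mathbb R$ is *supermodular on $\mathcal K$* if

$$c(X\cap Y)+c(\overline{X\cup Y})-c(X)-c(Y)\ge0\qquad(X,Y\in\mathcal K).\tag{1}$$

We call the left-hand side the *slack* of $c$ at $(X,Y)$. It vanishes when $X$ and $Y$ are comparable.

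**Lemma 2.4.** *Let $c$ be nonincreasing and supermodular on $\mathcal K$.*

(i) *The function $X\mapsto c(\overline X)$ is nonincreasing and supermodular on $2^E$.*

(ii) *Suppose also that $c$ takes nonnegative integer values and that*

$$c(X)-c(Y)\ge n\qquad(X,Y\in\mathcal K,\ X\subsetneq Y).\tag{2}$$

*Then $p(X)=c(\overline\emptyset)-c(\overline X)$ is the rank function of an integer polymatroid whose flats are the members of $\mathcal K$. The function $f(X)=p(X)-|X|$ realizes $\mathcal K$, and $d(f)\le p(E)\le c(\overline\emptyset)$.*

**Proof.** Part (i) follows from (1), since $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$ and $X\cup Y$ has the same closure as $\overline X\cup\overline Y$.

In (ii), $p$ is a polymatroid rank function by (i). If $X$ is closed and $Y\supsetneq X$, then $p(Y)-p(X)\ge n$, so $f(Y)\ge f(X)$. If $X$ is not closed, then $p(\overline X)=p(X)$, so $f(\overline X)<f(X)$. This identifies both the flats of $p$ and $\mathcal K(f)$. Finally, $f(E)-f(X)=p(E)-p(X)-|E-X|\le p(E)$ for every $X$. ∎

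## 3. Deficiency and Principal Semilattices

We first prove the lower bounds and then the upper bounds.

### 3.1. Lower Bounds

Write $E$ as a disjoint union $M\cup B_1\cup\cdots\cup B_k$, where each *part* $B_j$ has at least two elements. Assume that $M\ne\emptyset$ or $k\ge2$. Let $\mathcal Z$ be the family of subsets of $E-M$ that omit exactly one element from each part. Thus $|\mathcal Z|=\prod_j|B_j|$.

**Lemma 3.1.** *Let $g$ be supermodular on $2^E$. Suppose $g(X)\le0$ for every $X\ne E$ that contains a part. Then*

$$g(\emptyset)\ge\sum_{Z\in\mathcal Z}g(Z).$$

**Proof.** Let $P\subseteq B_1\cup\cdots\cup B_{j-1}$ omit exactly one element from each of these parts. The function $\gamma(I)=g(P\cup(B_j-I))$ is supermodular on $2^{B_j}$. Our assumption on $M$ and $k$ gives $P\cup B_j\ne E$, so $\gamma(\emptyset)\le0$. Hence $\gamma(I\cup J)\ge\gamma(I)+\gamma(J)$ for disjoint $I$ and $J$. In particular,

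$$g(P)=\gamma(B_j)\ge\sum_{e\in B_j}g\bigl(P\cup(B_j-\{e\})\bigr).$$

Starting from $P=\emptyset$, apply this inequality for $j=1,\ldots,k$ in turn. ∎

In the next two lemmas all singletons are closed, so every realization has $\mathcal D=2^E$. Given an integer-valued realization $f$, put

$$g(X)=f(E)-f(X)+1 .$$

This function is supermodular, $g(E)=1$, and $d(f)\ge g(\emptyset)-1$. Lemma 2.3 gives

$$g(X)\ge1\quad(X\in\mathcal K),\qquad g(X)\le g(\overline X)-1\quad(X\notin\mathcal K).\tag{3}$$

**Lemma 3.2.** *Let $M=\emptyset$ and $k\ge2$. Let $\mathcal K$ consist of $E$ and all sets containing no part. Then $d(\mathcal K)\ge\prod_j|B_j|-1$.*

**Proof.** A set containing a part has closure $E$. By (3), $g$ satisfies the hypothesis of Lemma 3.1, and $g(Z)\ge1$ for every $Z\in\mathcal Z$. ∎

To obtain the right order for a given height, we use $M$ to force each term $g(Z)$ to be large.

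**Lemma 3.3.** *For $3\le h\le n/2+1$, there is a closure system $\mathcal K$ of height $h$ with $d(\mathcal K)\ge(n-2h+3)2^{h-3}-1$.*

**Proof.** Take $k=h-3$ parts of size two and $M=\{1,\ldots,m\}$, where $m=n-2h+6\ge4$. Put

$$L_j=\{j,j+1,j+3\}\qquad(1\le j\le m-3).$$

The three positive differences within $L_j$ are distinct, so two of these triples share at most one element. Hence the family $\mathcal L$ consisting of $\emptyset$, the singletons of $M$ and the triples $L_j$ is closed under intersection.

Let $\mathcal K$ consist of $E$ and all sets $X$ that contain no part and satisfy $X\cap M\in\mathcal L$. A longest chain takes $k$ steps in the parts, two steps in $M$, and a last step to $E$. So the height is $h$.

Fix $Z\in\mathcal Z$ and put $Y_j=Z\cup\{1,\ldots,j\}$. For $4\le j<m$, consider the closed set $X=Z\cup L_{j-2}$. We have $X\cup Y_j=Y_{j+1}$, and $X\cap Y_j=Z\cup\{j-2,j-1\}$ is a nonclosed set with closure $X$. Supermodularity and (3) yield

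$$g(Y_{j+1})-g(Y_j)\ge g(X)-g(X\cap Y_j)\ge1 .$$

Since $Y_m$ has closure $E$, we have $g(Y_m)\le1$, and therefore $g(Y_4)\le5-m$.

The closed sets $Z\cup L_1$ and $Z\cup\{3\}$ have union $Y_4$ and intersection $Z$. Hence

$$g(Z)\ge2-g(Y_4)\ge m-3 .$$

Sets containing a part again have closure $E$. Lemma 3.1 now gives $g(\emptyset)\ge2^k(m-3)$. ∎

These proofs use integrality only through (3). For a real-valued realization, the same bounds hold for the ratio of $d(f)$ to the least value of $f(X)-f(\overline X)$ over nonclosed $X$.

### 3.2. Upper Bounds

A nonnegative function that at least doubles at each downward step in $\mathcal K$ is supermodular on $\mathcal K$. This is the idea behind Dilworth's construction.

**Lemma 3.4.** *If $\mathcal K$ has height $h\ge1$, there is a function $c$ as in Lemma 2.4(ii) with $c(\overline\emptyset)=n2^{h-1}$.*

**Proof.** Let $\ell(X)$ be the length of a longest chain of closed sets from $X$ to $E$. Put $c(E)=0$, and $c(X)=n2^{\ell(X)-1}$ for the other closed sets. Then (2) holds. If $X$ and $Y$ are incomparable, then $c(X\cap Y)\ge2\max\{c(X),c(Y)\}$, which gives (1). ∎

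Doubling makes the differences near the bottom of $\mathcal K$ much larger than (2) requires. We remove this excess by contracting a uniformly random set $W$. A closed set $Z$ contains $W$ with probability $2^{-(n-|Z|)}$, and the doubling just compensates for this factor. A base slightly larger than 2 leaves room for rounding.

**Lemma 3.5.** *For every closure system $\mathcal K$, there is a function $c$ as in Lemma 2.4(ii) with $c(\overline\emptyset)\le(3n+2)(3/2)^n$.*

**Proof.** Put $\mu=2+1/n$ and $u(X)=\mu^{n-|X|}$ for $X\in\mathcal K$. For closed sets $Z\subsetneq Y$ we have $u(Y)\le u(Z)/\mu$, so

$$u(Z)-u(Y)\ge\tfrac12u(Z).\tag{4}$$

If $X$ and $Y$ are incomparable closed sets and $Z=X\cap Y$, the slack of $u$ at $(X,Y)$ is at least

$$\left(1-\frac2\mu\right)u(Z)=\frac{u(Z)}{2n+1}.\tag{5}$$

In particular, $u$ is nonincreasing and supermodular on $\mathcal K$.

For $W\subseteq E$, define $u_W(X)=u(\overline{X\cup W})$. By Lemma 2.4(i), $u_W$ is nonincreasing and supermodular on $2^E$. Its value depends only on $\overline X$, so it is also supermodular on $\mathcal K$. Put

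$$v(X)=2^{-n}\sum_{W\subseteq E}u_W(X)\qquad(X\in\mathcal K).$$

Let $Z$ be closed. For each of the $2^{|Z|}$ sets $W\subseteq Z$, the function $u_W$ agrees with $u$ on all closed supersets of $Z$. Moreover,

$$2^{|Z|-n}u(Z)=(\mu/2)^{n-|Z|}\ge1 .$$

All other $W$ contribute nonnegatively to differences and slacks. Hence (4) and (5) imply:

(a) $v(Z)-v(Y)\ge1/2$ for all closed $Z\subsetneq Y$;

(b) the slack of $v$ at every incomparable pair is at least $1/(2n+1)$.

Now define $c(X)=\lfloor(2n+1)v(X)\rfloor$. Property (a) gives (2). Rounding down lowers a slack by less than 2. By (b), the slack of $c$ at an incomparable pair is therefore an integer greater than $-1$, which proves (1).

Finally, $|\overline W|\ge|W|$ gives

$$v(\overline\emptyset)\le2^{-n}\sum_{W\subseteq E}\mu^{n-|W|}=\left(\frac{\mu+1}2\right)^n=\left(\frac32\right)^n\left(1+\frac1{3n}\right)^n .$$

The last factor is less than $e^{1/3}<1.4$, and $1.4(2n+1)\le3n+2$. ∎

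### 3.3. The Bounds Combined

For $n\ge4$, we can partition $E$ into triples and at most two pairs. There are at least two parts, and

$$\prod_j|B_j|\ge4\cdot3^{(n-4)/3}>\tfrac9{10}\,3^{n/3}.\tag{6}$$

Combining (6) with Lemma 2.4 and Lemmas 3.2–3.5, we obtain our first theorem.

**Theorem 3.6.** *Every closure system is the principal semilattice of an integer-valued submodular system. For $n\ge4$,*

$$\tfrac9{10}\,3^{n/3}-1\le\Delta(n)\le(3n+2)\left(\tfrac32\right)^n .$$

*For $3\le h\le n/2+1$,*

$$(n-2h+3)2^{h-3}-1\le\Delta(n,h)\le n2^{h-1}.$$

*In particular, $\Delta(n,h)=\Theta(n2^h)$ uniformly for $3\le h\le n/3$.* ∎

To pass to matroids, we use the *natural matroid* of an integer polymatroid $p$ on $E$ [10, 2]. Its ground set is a disjoint union of sets $T_i$ $(i\in E)$ with $|T_i|=p(\{i\})$, and $\bigcup_{i\in X}T_i$ has rank $p(X)$. The lattice of flats of $p$ is isomorphic to a sublattice of the lattice of flats of this matroid [2, Corollary 5.4].

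**Corollary 3.7.** *Every finite lattice with $n\ge1$ join-irreducible elements embeds as a sublattice in a geometric lattice of rank at most $(3n+2)(3/2)^n$. For $n\ge4$, some such lattice requires rank at least $\frac9{10}3^{n/3}$.*

**Proof.** Represent each lattice element by the set of join-irreducibles below it. This gives an isomorphic closure system on $n$ elements. Apply Lemmas 3.5 and 2.4(ii), and take the natural matroid.

For the lower bound, take $\mathcal K$ from Lemma 3.2 with the partition in (6). Its join-irreducibles are the $n$ singletons. An embedding in a geometric lattice induces a strictly increasing, integer-valued submodular function $r$ on $\mathcal K$. By Lemma 2.4(i), $g(X)=r(E)-r(\overline X)$ is supermodular on $2^E$. It vanishes on sets containing a part and is at least 1 on $\mathcal Z$. Lemma 3.1 gives $r(E)\ge g(\emptyset)\ge|\mathcal Z|$. ∎

**Example 3.8.** If $\mathcal K$ is also closed under union, then $f(X)=|\overline X|-|X|-|\overline\emptyset|$ is submodular, and its minimizers are the closed sets. It realizes $\mathcal K$ with deficiency zero. This applies to every lattice $\mathcal D(x)$ and to the lattice of ideals of every principal structure. ∎

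**Example 3.9.** The bound in Lemma 3.2 is exact. Put $\pi=\prod_j|B_j|$ and

$$f(X)=\pi-\prod_j|B_j-X|\quad(X\ne E),\qquad f(E)=\pi-1 .$$

The product is supermodular, and lowering the value at $E$ preserves submodularity. Proper subsets containing a part have value $\pi>f(E)$. Every other set minimizes $f$ over its supersets. Thus $f$ realizes $\mathcal K$ with deficiency $\pi-1$. ∎

## 4. Hitchcock-type Independent Flows

We now ask how many demand vertices a network needs in order to have a prescribed principal semilattice.

### 4.1. Definitions

A *network* consists of a bipartite graph $G=(S,T;A)$, a polymatroid rank function $\rho$ on the supply vertices $S$, and a nonnegative supermodular function $\sigma$ on the demand vertices $T$ with $\sigma(\emptyset)=0$. We allow isolated vertices in $S$ but not in $T$.

Put $\rho^\sharp(X)=\rho(S)-\rho(S-X)$ and $\sigma^\sharp(Y)=\sigma(T)-\sigma(T-Y)$. Then $\sigma^\sharp$ is a polymatroid rank function, and every such function on $T$ arises in this way. As in [11, §4.1], the submodular function of the network is

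$$f(X)=\sigma^\sharp(\Gamma(X))-\rho^\sharp(X)\qquad(X\subseteq S),\tag{7}$$

where $\Gamma(X)$ is the set of neighbors of $X$. The network *realizes* $\mathcal K(f)$.

A network is an *independent matching problem* if $\rho$ and $\sigma^\sharp$ are matroid rank functions. It is a *transportation network* if $\rho$ and $\sigma$ are modular, with arbitrary nonnegative real supplies and demands. A bipartite graph is regarded as a transportation network with all supplies and demands equal to 1.

### 4.2. Result

**Theorem 4.1.** *Let $|S|=n\ge4$.*

(i) *Every closure system on $S$ is realized by a network with $|T|=n$, and by an independent matching problem with $|T|\le n(3n+2)(3/2)^n$. For some closure system, every independent matching problem realizing it has $|T|\ge\frac9{10}3^{n/3}-1$.*

(ii) *Every closure system on $S$ is realized by a bipartite graph with $|T|\le n2^n$. Some closure system is realized by an independent matching problem with $|T|\le3n$, while every transportation network realizing it has*

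$$|T|\ge\frac1{2n}\binom n{\lfloor n/2\rfloor}-\frac n2 .$$

### 4.3. Proof

We begin with the realization of a function of the form $p(X)-|X|$.

**Lemma 4.2.** *Let $p$ be an integer polymatroid rank function on $S$. Then $p(X)-|X|$ is the function (7) of a network with $|T|=n$, and of an independent matching problem with $|T|=\sum_{i\in S}p(\{i\})$.*

**Proof.** Take $\rho(X)=|X|$. For the first network, let $G$ be a perfect matching and let $\sigma^\sharp$ be the copy of $p$ on $T$. For the second, let $\sigma^\sharp$ be the rank function of the natural matroid, and join each $i\in S$ to all of $T_i$. ∎

Next put $k=\lfloor n/2\rfloor$ and $N=\binom nk$. For a family $\mathcal A$ of $k$-subsets of $S$, consider the closure system

$$\mathcal K_{\mathcal A}=\{X\subseteq S\mid |X|<k\}\cup\mathcal A\cup\{S\}.$$

**Lemma 4.3.** *Each $\mathcal K_{\mathcal A}$ is realized by an independent matching problem with $|T|\le3n$.*

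**Proof.** Obtain $f$ from $2\min\{|X|,k\}$ by subtracting 1 on the members of $\mathcal A\cup\{S\}$. For submodularity it suffices to check

$$f(X\cup\{i\})+f(X\cup\{j\})\ge f(X)+f(X\cup\{i,j\})$$

for distinct $i,j\notin X$. The subtraction affects the left-hand side only when $|X|=k-1$, and there the original function satisfies the inequality with a margin of 2.

Sets outside $\mathcal K_{\mathcal A}$ have value $2k>f(S)$, while each member of $\mathcal K_{\mathcal A}$ minimizes $f$ over its supersets. So $f$ realizes $\mathcal K_{\mathcal A}$. Adding an element lowers $f$ by at most 1. Hence $p(X)=f(X)+|X|$ is an integer polymatroid rank function with $p(\{i\})\le3$, and Lemma 4.2 applies. ∎

**Lemma 4.4.** *If every $\mathcal K_{\mathcal A}$ is realized by a transportation network with $|T|\le m$, then $N\le2nm+n^2$.*

**Proof.** By adding vertices of zero demand, we may assume that $T=\{1,\ldots,m\}$. There are at most $2^{nm}$ choices for $G$. Fix one, and let $z\in\mathbb R^{n+m}$ list the supplies and demands.

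For each $k$-set $X$, the difference $f(S)-f(X)$ is a linear form $\ell_X(z)$. A $k$-set outside $\mathcal A$ has closure $S$ in $\mathcal K_{\mathcal A}$. So if the network realizes $\mathcal K_{\mathcal A}$, Lemma 2.3 gives

$$\mathcal A=\{X\mid \ell_X(z)\ge0\}.\tag{8}$$

As $z$ varies, the families (8) shatter no collection of $n+m+1$ sets. Indeed, the corresponding forms satisfy a relation $\sum\lambda_X\ell_X=0$ with some $\lambda_X<0$. If $\ell_X(z)\ge0$ held exactly when $\lambda_X\ge0$, the sum would be positive at $z$.

By Sauer's lemma [16], there are at most

$$\sum_{i\le n+m}\binom Ni\le(N+1)^{n+m}\le2^{n(n+m)}$$

families of the form (8). All $2^N$ families $\mathcal A$ must occur for some $G$, so $N\le nm+n(n+m)$. ∎

We now prove the theorem. The upper bounds in (i) follow from Lemmas 3.5, 2.4(ii) and 4.2, since $p(\{i\})\le p(S)$. For the lower bound, $\rho^\sharp$ is nondecreasing and $0\le\sigma^\sharp\le\sigma^\sharp(T)$, so (7) gives $d(f)\le\sigma^\sharp(T)$. In an independent matching problem, $f$ is integer-valued and $\sigma^\sharp(T)\le|T|$. Theorem 3.6 therefore completes (i).

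For the first claim in (ii), take $n$ demand vertices with neighborhood $S-Z$ for each closed $Z\ne S$. Then

$$|\Gamma(X)|=n\,\bigl|\{Z\in\mathcal K\mid X\not\subseteq Z\}\bigr| .$$

This number depends only on $\overline X$, and it grows by at least $n$ when a closed set is enlarged. As in Lemma 2.4(ii), $|\Gamma(X)|-|X|$ realizes $\mathcal K$. The second claim follows from Lemmas 4.3 and 4.4. ∎

### 4.4. Discussion

Iwata [11, §4.4] derives the theorem of [12] on independent matchings as a special case of his theorem on networks. Theorem 4.1 measures the distance between these settings. Networks, independent matching problems and bipartite graphs all produce the same class of principal semilattices, but each specialization can force an exponential increase in $|T|$.

Matroids also lower the worst-case exponent. Transportation networks need $2^{n+O(\log n)}$ demand vertices in the worst case, even with real data, while independent matching problems never need more than $O(n^2\,1.5^n)$. We have not shown that the matroids obtained from Lemma 3.5 are linearly representable, so we do not claim this upper bound for layered mixed matrices.

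## 5. Conclusion

The union in Iwata's theorem can be any closure system, and reproducing it with an integer-valued function can require exponential deficiency. For height at most $h$, with $3\le h\le n/3$, the worst case has order $n2^h$. Without a restriction on the height, the base of the exponential lies between $3^{1/3}=1.442\ldots$ and $3/2$. The same range holds for the rank in Dilworth's embedding theorem as a function of the number of join-irreducibles. We do not know whether either endpoint is the true value.
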